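\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newcommand{\TAL}{\textsc{Test-and-Lower}\xspace}
\newcommand{\UCBSA}{\textsc{UCB-MultiStage-Advantage}\xspace}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}

\title{Model-Free Reinforcement Learning:\\ a Short Proof of the Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often a model-free learner follows a policy that is not $\epsilon$-optimal in a
Markov Decision Process (MDP) with $S$ states, $A$ actions and discount factor $\gamma$.
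Zhang, Zhou and Ji proved that, for $\epsilon\le 1/\mathrm{poly}(S,A,1/(1-\gamma))$, the number
of such steps can be kept to $\tilde O(\frac{SA\ln(1/p)}{\epsilon^2(1-\gamma)^3})$ with
probability $1-p$, which is optimal up to logarithmic factors. We give a short, self-contained
proof of this result through a different algorithm, which also uses $O(SA)$ space and $O(1)$
time per step. The algorithm tests the actions of a state in turn and lowers the value of the
state once all of them have failed. Its analysis consists of one induction and one telescoping
sum, applied at three accuracies.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent has to collect rewards in an MDP whose transitions it
does not know. A model-based agent estimates the transition probabilities, which takes order
$S^2A$ space. A model-free agent works with value estimates and is restricted to $o(S^2A)$
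space~\cite{jin}. A basic question is whether this restriction makes learning slower.

We consider the question in the \textsc{PAC-RL} setting for discounted MDPs~\cite{kakade}. The
agent follows one infinite trajectory, and its sample complexity is the number of steps at which
its current policy is more than $\epsilon$ from optimal at the current state. Write
$H=1/(1-\gamma)$. Lattimore and Hutter~\cite{lh} proved the lower bound
$\Omega(SAH^3/\epsilon^2)$ and a model-based upper bound that is larger by a factor
$\tilde O(S)$.\footnote{$\tilde O(\cdot)$ suppresses factors that are poly-logarithmic in $S$,
$A$, $H$ and $1/\epsilon$. As usual, $\ln(1/p)$ is read as $\ln(2/p)$ when $p$ is close to $1$.}
The model-based MoRmax~\cite{szita} has sample complexity $\tilde O(SAH^6/\epsilon^2)$. Among
model-free methods, delayed $Q$-learning~\cite{strehl} has $\tilde O(SAH^8/\epsilon^4)$, and
$Q$-learning with confidence bonuses~\cite{dong} has $\tilde O(SAH^7/\epsilon^2)$.

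Zhang, Zhou and Ji~\cite{zzj} closed the gap for small $\epsilon$ with the model-free algorithm
\UCBSA. Theirs is the only proof of this result that we know, and it is long. It tracks two
interleaved schedules of stages and two empirical variances. It proves a convergence rate for
the value function by a recursion on weights, and justifies a cap on the number of updates by an
induction over the states. It then bounds the leading term by grouping state-action pairs
according to their visit counts along $H$-step look-aheads.

\subsection{Our Results}

We obtain the main theorem of~\cite{zzj} without any of these steps.

\begin{thm}\label{thm:main}
There is a model-free algorithm, \TAL, with the following guarantee. For every discounted MDP
with $S$ states, $A$ actions and discount factor $\gamma$, every
$\epsilon\in(0,(1-\gamma)^{14}/S^{15}]$ and every $p\in(0,1)$, with probability at least $1-p$
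its $\epsilon$-sample complexity is
\[
\tilde O\left(\frac{SA\ln(1/p)}{\epsilon^2(1-\gamma)^3}\right).
\]
The algorithm stores $O(SA)$ numbers and takes $O(1)$ time per step.
\end{thm}

The setting, the bound and the resources are those of \cite[Theorem~1]{zzj}. The algorithm is
different, and we make no new claim about \UCBSA. That theorem is stated for
$\epsilon<1/\mathrm{poly}(S,A,H)$ with an unspecified universal polynomial, and our range has
this form. The calculation in~\cite{zzj} gives the threshold $(1-\gamma)^{14}/(SA)^2$ (see
also~\cite{jili}). Our threshold does not depend on $A$, but it is smaller than theirs when
$A^2<S^{13}$. We do not treat the secondary result of~\cite{zzj}, a bound of
$\tilde O(SAH^{5.5}/\epsilon^2)$ for all $\epsilon$.

Beyond the Bellman equations, the only outside fact that we use is Ville's maximal inequality,
which is stated in Appendix~\ref{app:tech}.

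\subsection{Additional Related Works}

Several of our ingredients are borrowed. Splitting the value into a reference and an advantage,
and freezing the reference after a fixed number of visits, come from~\cite{zzj20,zzj}. So does
the plan of bounding the sample complexity by clipped Bellman errors~\cite{zzj}; clipping was
used earlier for regret in~\cite{sj}. With a generative model, references are refined repeatedly
in~\cite{sidford,wainwright}. Ji and Li~\cite{jili} use a reference to obtain optimal model-free
regret in discounted MDPs, which is a different criterion from ours.

Lee and Oh~\cite{leeoh} showed, for a model-based algorithm in episodic MDPs, that a bonus
proportional to $1/n$ gives optimal bounds without empirical variances. We adapt their argument,
which combines a linear form of Freedman's inequality with a quadratic function of $V^*$.
Bonuses of order $1/n$ also appear in reward-free exploration~\cite{menard}.

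Liu and Halpern~\cite{liuhalpern} proposed, for bandits, to test the arms in turn against an
aspiration level and to lower it when all of them fail. Limiting the number of updates through a
minimum decrement is the device of delayed $Q$-learning~\cite{strehl}.

Our contribution is to combine these ideas in a procedure that learns its own reference along a
single trajectory, so that one short analysis covers both the reference and the final policy.

\section{Preliminaries}

An MDP has a state set $\cS$ of size $S$, actions $1,\dots,A$, deterministic rewards
$r(s,a)\in[0,1]$, transition distributions $P_{s,a}$ and a discount factor $\gamma\in(0,1)$. For
$f:\cS\to\mathbb R$, we write $P_{s,a}f$ for the mean of $f$ under $P_{s,a}$. Operations and
inequalities on functions are pointwise, and $y_+=\max\{y,0\}$.

The value $V^\pi$ of a deterministic stationary policy $\pi$ and the optimal value $V^*$ take
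values in $[0,H]$. They satisfy the Bellman equations
\[
V^\pi(s)=r(s,\pi(s))+\gamma P_{s,\pi(s)}V^\pi,\qquad
V^*(s)=\max_a Q^*(s,a),\qquad Q^*(s,a)=r(s,a)+\gamma P_{s,a}V^*.
\]
Let $\sigma^2_{s,a}$ be the variance of $V^*$ under $P_{s,a}$.

At step $t=1,2,\dots$ the agent holds a deterministic stationary policy $\pi_t$, computed from
the earlier transitions. It plays $a_t=\pi_t(s_t)$ and moves to $s_{t+1}\sim P_t$, where
$P_t:=P_{s_t,a_t}$. Let $\cF_t=\sigma(s_1,a_1,\dots,s_t,a_t)$.

\begin{definition}[$\epsilon$-sample complexity]
The $\epsilon$-sample complexity of a run is the number of steps $t\ge1$ with
$V^*(s_t)-V^{\pi_t}(s_t)>\epsilon$.
\end{definition}

\section{Technical Overview}

This section is informal, and the proof does not rely on it.

\paragraph{Testing Actions.}
Each state $s$ holds an optimistic value $V(s)$ and a current action $a$. The agent plays $a$
until the data show that $r(s,a)+\gamma P_{s,a}V$ is clearly below $V(s)$. It then
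\emph{rejects} $a$ and tries the next action. After all $A$ actions have been rejected, $V(s)$
drops by a fixed amount $\theta$. An action that passes the test has a small Bellman error.
Optimism limits the number of decrements, and hence the number of rejections.

To estimate $P_{s,a}V$ we write $V=W-D$, where the reference $W$ is within $\omega$ of $V^*$. We
average $W$ over all samples, and $D$ only over the samples since the last rejection at any
state. The second average is never out of date, because $D$ is constant between rejections.
Restarting it is cheap, because $0\le D\le\omega$.

\paragraph{A Bonus without Variances.}
Up to logarithms, the error of an average of $n$ samples of $V^*$ is at most
$\theta\sigma^2_{s,a}/H+H/(\theta n)$. Following~\cite{leeoh}, we put only the second term in the
bonus. The analysis absorbs the first term into the function $\Phi=\theta(H-V^*)^2/H$, which is
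at most $H\theta$.

\paragraph{Learning the Reference by the Same Procedure.}
Suppose that the reference is $\omega$-accurate at each state after $N$ visits to that state. We
show that the procedure, with $\theta=\delta/(10H)$, is $\delta$-accurate at all but roughly
\[
N'=\frac{SAH^3}{\delta^2}+\frac{SH^2N}{\delta}+S^3AH^3\Big(\frac{\omega}{\delta}\Big)^3
\]
steps. Values only decrease, so a state that has been visited $N'$ times has a $\delta$-accurate
value. This value can serve as the next reference. We start from the trivial reference
$W\equiv H$, for which $(\omega,N)=(H,0)$. After two rounds the reference is good enough that, in
a third round with $\delta=\epsilon$, the last two terms are of the same order as the first.

\section{The \TAL Algorithm}

Algorithm~\ref{alg} runs the procedure at three \emph{levels} $\ell=1,2,3$.

\paragraph{The parameters.}
The accuracies and decrements are
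\[
\epsilon_0=H,\quad \epsilon_1=(S^5H^2)^{-1/3},\quad \epsilon_2=(\epsilon/S^2)^{1/3},\quad
\epsilon_3=\epsilon,\qquad \theta_\ell=\frac{\epsilon_\ell}{10H}.
\]
Since $\epsilon\le S^{-15}H^{-14}$, we have
$\epsilon_0\ge1\ge\epsilon_1\ge\epsilon_2\ge\epsilon_3$. Let $\Lambda=\ln(1+10H^2/\epsilon)$ and
$\iota=\ln(420S^2A^2H^2/(\epsilon p))$; both exceed $1$. Put $N_0=0$, and for $\ell=1,2,3$ put
\begin{equation}\label{eq:param}
K_\ell=\frac{H\iota}{\theta_\ell},\quad
L_\ell=\frac{2S\epsilon_{\ell-1}^2\iota}{\theta_\ell},\quad
N_\ell=\left\lceil 13\Lambda\left(\frac{SAH\iota}{\theta_\ell^2}
+\frac{SHN_{\ell-1}}{\theta_\ell}
+\frac{S^3A\epsilon_{\ell-1}^3\iota}{\theta_\ell^3}\right)\right\rceil .
\end{equation}

\paragraph{The levels.}
Suppose that a state has been visited $m$ times before step $t$. Its level at time $t$ is $1$ if
$m<N_1$, is $2$ if $N_1\le m<N_2$, and is $3$ otherwise. The level of step $t$ is the level of
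$s_t$ at time $t$. Level $\ell$ has a value table $V^{(\ell)}$ and a current action
$a^{(\ell)}(s)$ for each state. Its reference is $V^{(\ell-1)}$, where $V^{(0)}\equiv H$. The
policy $\pi_t$ assigns to each state the current action at that state's level.

\paragraph{The statistics.}
The $j$-th \emph{epoch} of level $\ell$ consists of the level-$\ell$ steps that are preceded by
exactly $j-1$ rejections at level $\ell$. Each level has its own copy of four arrays. The count
$n(s,a)$ and the sum $\mu(s,a)$ cover all steps of the level. The count $k(s)$ and the sum
$\nu(s)$ cover its current epoch.

These arrays take $O(SA)$ space. To reset $k$ and $\nu$ in constant time, we store an epoch
number with each entry and read the entry as zero if that number is out of date. Every step then
takes $O(1)$ time.

\begin{algorithm}[t]
\caption{\TAL}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} all values to $H$, all current actions to $1$, all counts and sums to $0$.
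\FOR{$t=1,2,\dots$}
\STATE Let $s=s_t$ and let $\ell$ be its level. Below, $n,\mu,k,\nu$ are the arrays of level $\ell$.
\STATE Play $a=a^{(\ell)}(s)$, and observe $r(s,a)$ and $s'=s_{t+1}$.
\STATE $n(s,a)\leftarrow n(s,a)+1$;\quad $\mu(s,a)\leftarrow\mu(s,a)+V^{(\ell-1)}(s')$.
\STATE $k(s)\leftarrow k(s)+1$;\quad $\nu(s)\leftarrow\nu(s)+V^{(\ell-1)}(s')-V^{(\ell)}(s')$.
\STATE $\displaystyle q\leftarrow r(s,a)+\gamma\Big(\frac{\mu(s,a)}{n(s,a)}-\frac{\nu(s)}{k(s)}\Big)$;\quad
       $\displaystyle b\leftarrow\frac{K_\ell}{n(s,a)}+\frac{L_\ell}{k(s)}$.
\IF{$V^{(\ell)}(s)>q+b+4\theta_\ell$}
\STATE \emph{Reject:} set $a^{(\ell)}(s)\leftarrow(a\bmod A)+1$, and reset $k$ and $\nu$ to $0$ at all states.
\STATE If $a=A$, set $V^{(i)}(s)\leftarrow V^{(i)}(s)-\theta_\ell$ for $i=\ell,\dots,3$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of Sample Complexity}\label{sec:analysis}

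Let $V^{(i)}_t$ be the table $V^{(i)}$ at the start of step $t$. Define
\[
\Phi_i=\theta_i(H-V^*)^2/H,\qquad\text{so that}\qquad 0\le\Phi_i\le\theta_i(H-V^*)\le H\theta_i .
\]
For $i\in\{0,1,2\}$, call the table $V^{(i)}$ \emph{sound} if, for all $t$,
\[
V^{(i)}_t\ge V^*+\Phi_i,\qquad\text{and}\qquad
V^{(i)}_t(s)\le V^*(s)+\epsilon_i\ \text{ whenever $s$ has level above $i$ at time $t$.}
\]
The constant table $V^{(0)}$ is sound. We will pass from each table to the next.

\paragraph{Notation for one level.}
Fix $\ell\in\{1,2,3\}$ until Section~\ref{sec:together}, and drop the subscript $\ell$ from
$\theta,K,L,\Phi$. Write
\[
\omega=\epsilon_{\ell-1},\qquad M=2SA\omega/\theta,\qquad
W_t=V_t^{(\ell-1)},\qquad V_t=V_t^{(\ell)} .
\]
Note that $10H\theta=\epsilon_\ell\le\min\{1,\omega\}$. A state is \emph{waiting} while its level
is below $\ell$. At most $SN_{\ell-1}$ steps are taken at waiting states. Let $C_{s,a}$ be the
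number of level-$\ell$ steps, over the whole run, that visit $(s,a)$ and move to a waiting state.
Each of them is followed by a step at a waiting state, so
\begin{equation}\label{eq:C}
\sum_{s,a}C_{s,a}\le SN_{\ell-1}.
\end{equation}

The first two levels have to learn $V^*$, and the third has to play well. To treat both goals at
once, let $G_t=V^*$ if $\ell\le2$, and $G_t=V^{\pi_t}$ if $\ell=3$. In both cases
\begin{equation}\label{eq:G}
G_t(s_t)\ge r(s_t,a_t)+\gamma P_tG_t .
\end{equation}
Define
\[
u_t=(V_t+\Phi-G_t-\epsilon_\ell)_+ ,
\]
and call step $t$, whatever its level, \emph{bad} if $u_t(s_t)>0$. The function $u_t$ is
$\cF_t$-measurable. On every run $0\le u_t\le H-\theta$, because $V_t\le H$, $\Phi\le H\theta$
and $G_t\ge0$.

\paragraph{The successful event.}
Consider the first $m$ level-$\ell$ visits to $(s,a)$ in the epochs $j,j+1,\dots$, if there are
that many. Let $\hat P^{j,m}_{s,a}$ be the empirical distribution of their next states. It is
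used only in the analysis.

\begin{lemma}\label{lem:event}
There is an event $E_\ell$ of probability at least $1-p/3$ on which
\begin{align}
|(\hat P^{1,m}_{s,a}-P_{s,a})V^*|&\le\theta\sigma^2_{s,a}/H+K/m,\label{eq:E1}\\
|(\hat P^{j,m}_{s,a}-P_{s,a})f|&\le\theta+L/(2m)
 &&\text{for all $j\le M$ and $f\in[0,\omega]^{\cS}$},\label{eq:E2}\\
\gamma\sum_{t\le T}P_tu_t&\le\sum_{t\le T}u_t(s_{t+1})+H^2\iota
 &&\text{for all $T\ge1$}.\label{eq:E3}
\end{align}
The first two bounds hold for all $s,a,m$ for which the empirical distribution is defined.
\end{lemma}

On this event the values stay optimistic, and an action that passes the test has a small Bellman
error. At a level-$\ell$ step $t$, let $n_t$ and $k_t$ be the two counts used in the test.

\begin{proposition}\label{prop:opt}
Suppose that $E_\ell$ holds and $V^{(\ell-1)}$ is sound. Then $V_t\ge V^*+\Phi$ for all $t$, and
level $\ell$ makes at most $M-1$ rejections. Every level-$\ell$ step $t$ without a rejection
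satisfies
\begin{equation}\label{eq:bellman}
(V_t+\Phi)(s_t)\le r(s_t,a_t)+\gamma P_t(V_t+\Phi)+7\theta
+\frac{2K+HC_{s_t,a_t}}{n_t}+\frac{2L}{k_t}.
\end{equation}
\end{proposition}

Lemma~\ref{lem:event} and Proposition~\ref{prop:opt} are proved in Appendix~\ref{app:missing}.
In the next two subsections we assume the hypotheses of Proposition~\ref{prop:opt} and show that
fewer than $N_\ell$ steps are bad.

\subsection{Using Bellman Errors to Count the Bad Steps}

Let $\psi(y)=\min\{(y-\theta)_+,H\}$. Define the \emph{excess error} of a level-$\ell$ step by
\[
e_t=\psi\Big(\frac{2K+HC_{s_t,a_t}}{n_t}\Big)+\psi\Big(\frac{2L}{k_t}\Big),
\]
and put $e_t=0$ at all other steps. We will use the following observation twice.
\begin{equation}\label{eq:mono}
\text{If $s$ has level above $\ell$ at time $t$ and $u_t(s)>0$, then at least $N_\ell$ bad steps precede $t$.}
\end{equation}
Indeed, in this case $\ell\le2$, so $u_t$ is non-increasing in $t$. All earlier visits to $s$
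were therefore bad, and there were at least $N_\ell$ of them.

\begin{lemma}\label{lem:count}
If at least $N_\ell$ steps are bad, then
$\theta N_\ell\le\sum_{t\ge1}e_t+2H(SN_{\ell-1}+M)+H^2\iota$.
\end{lemma}

\begin{proof}
Let $T$ be the $N_\ell$-th bad step. By \eqref{eq:mono}, no bad step $t\le T$ has level above
$\ell$. Let $z_t=1$ if step $t$ has level below $\ell$ or is a rejection at level $\ell$, and let
$z_t=0$ otherwise. Then $\sum_tz_t\le SN_{\ell-1}+M-1$. If $z_t=0$, then $V_{t+1}=V_t$, and for
$\ell=3$ also $\pi_{t+1}=\pi_t$. Hence $u_{t+1}=u_t$ whenever $z_t=0$.

We claim that, for $t\le T$,
\begin{equation}\label{eq:drift}
u_t(s_t)+\theta\,\I[t\text{ is bad}]\le\gamma P_tu_t+e_t+Hz_t .
\end{equation}
The left side is at most $H$, and it is zero unless $t$ is bad. So we may assume that $t$ is bad,
$z_t=0$ and $e_t<H$. Then $t$ is a level-$\ell$ step without a rejection, and the last two terms
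of \eqref{eq:bellman} sum to at most $2\theta+e_t$. Put $g=V_t+\Phi-G_t$. Subtracting
\eqref{eq:G} from \eqref{eq:bellman} gives $g(s_t)\le\gamma P_tg+9\theta+e_t$. Since
$\epsilon_\ell=\gamma\epsilon_\ell+10\theta$,
\[
u_t(s_t)=g(s_t)-\epsilon_\ell\le\gamma P_t(g-\epsilon_\ell)-\theta+e_t
\le\gamma P_tu_t-\theta+e_t ,
\]
which proves the claim.

Now sum \eqref{eq:drift} over $t\le T$. Apply \eqref{eq:E3}, and then
$u_t(s_{t+1})\le u_{t+1}(s_{t+1})+Hz_t$. This gives
\[
\theta N_\ell\le\sum_{t\le T}\big(u_{t+1}(s_{t+1})-u_t(s_t)\big)
+\sum_{t\le T}e_t+2H\sum_{t\le T}z_t+H^2\iota .
\]
The first sum telescopes to at most $H$, and the lemma follows.
\end{proof}

\subsection{Bounding the Total Excess Error}

\begin{lemma}\label{lem:few}
Fewer than $N_\ell$ steps are bad.
\end{lemma}

\begin{proof}
For every $x>0$,
\[
\sum_{m\ge1}\psi(x/m)=\int_\theta^{\theta+H}\#\{m\ge1:x/m>y\}\,dy
\le x\ln(1+H/\theta)\le\Lambda x .
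\]
The count $n_t$ takes each value at most once for each pair $(s,a)$. The count $k_t$ takes each
value at most once for each state and epoch, and there are at most $M$ epochs. With \eqref{eq:C}
we get
\[
\sum_{t\ge1}e_t\le\Lambda\,(2SAK+SHN_{\ell-1}+2SML).
\]
Suppose that at least $N_\ell$ steps are bad. Inserting the values of $K$, $L$ and $M$ into
Lemma~\ref{lem:count} yields
\[
N_\ell\le\Lambda\Big(\frac{2SAH\iota}{\theta^2}+\frac{3SHN_{\ell-1}}{\theta}
+\frac{8S^3A\omega^3\iota}{\theta^3}\Big)+\frac{4SAH\omega}{\theta^2}+\frac{H^2\iota}{\theta}.
\]
As $\omega\le1+\omega^3$ and $H\le1/\theta$, the last two terms sum to at most
$5SAH\iota/\theta^2+4SA\omega^3/\theta^3$. By \eqref{eq:param} the right side is then at most
$\frac{12}{13}N_\ell$, a contradiction.
\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on $E_1\cap E_2\cap E_3$, which has probability at least $1-p$. Let $\ell\le2$ and
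suppose that $V^{(\ell-1)}$ is sound. Proposition~\ref{prop:opt} gives
$V^{(\ell)}_t\ge V^*+\Phi_\ell$. If $s$ has level above $\ell$ at time $t$, then $u_t(s)=0$ by
\eqref{eq:mono} and Lemma~\ref{lem:few}, so $V^{(\ell)}_t(s)\le V^*(s)+\epsilon_\ell$. Thus
$V^{(\ell)}$ is sound.

It follows that $V^{(2)}$ is sound, so Proposition~\ref{prop:opt} and Lemma~\ref{lem:few} apply
with $\ell=3$. Since $V^{(3)}_t\ge V^*$, every step with $V^*(s_t)-V^{\pi_t}(s_t)>\epsilon$ is
bad. The sample complexity is therefore less than $N_3$.

It remains to evaluate $N_3$. By \eqref{eq:param},
\[
N_\ell=O(\Lambda)\cdot\Big(\frac{SAH^3\iota}{\epsilon_\ell^2}
+\frac{SH^2N_{\ell-1}}{\epsilon_\ell}
+\frac{S^3AH^3\epsilon_{\ell-1}^3\iota}{\epsilon_\ell^3}\Big).
\]
Substituting the accuracies and using $\epsilon\le S^{-15}H^{-14}$, we find in turn
\begin{align*}
N_1&=O(\Lambda\iota S^8AH^8),\\
N_2&=O\Big(\frac{\Lambda^2\iota AH}{\epsilon}\Big)\cdot
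\Big((S^7H^6\epsilon)^{1/3}+(S^{29}H^{27}\epsilon^2)^{1/3}+1\Big)
=O\Big(\frac{\Lambda^2\iota AH}{\epsilon}\Big),\\
N_3&=O\Big(\frac{\Lambda^3\iota SAH^3}{\epsilon^2}\Big).
\end{align*}
Here $\Lambda$ does not depend on $p$, and $\iota=\ln(1/p)+\ln(420S^2A^2H^2/\epsilon)$. This is
the claimed bound.
\end{proof}

\appendix

\section{Comparison with Previous Works}

The table omits logarithmic factors, including $\ln(1/p)$. A dagger marks a bound that requires
$\epsilon\le1/\mathrm{poly}(S,A,H)$.

\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
 & \textbf{Algorithm} & \textbf{Sample complexity} & \textbf{Space}\\ \hline
Model-based & MoRmax \cite{szita} & $SAH^6/\epsilon^2$ & $S^2A$\\
 & UCRL-$\gamma$ \cite{lh} & $S^2AH^3/\epsilon^2$ & $S^2A$\\ \hline
Model-free & Delayed $Q$-learning \cite{strehl} & $SAH^8/\epsilon^4$ & $SA$\\
 & $Q$-learning with UCB \cite{dong} & $SAH^7/\epsilon^2$ & $SA$\\
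 & \textsc{UCB-MultiStage} \cite{zzj} & $SAH^{5.5}/\epsilon^2$ & $SA$\\
 & \UCBSA \cite{zzj} & $SAH^3/\epsilon^2$ ($\dagger$) & $SA$\\
 & \TAL (Theorem~\ref{thm:main}) & $SAH^3/\epsilon^2$ ($\dagger$) & $SA$\\ \hline
Lower bound & \cite{lh} & $SAH^3/\epsilon^2$ & \\ \hline
\end{tabular}
\end{center}

\section{Technical Lemmas}\label{app:tech}

Ville's inequality says that a non-negative supermartingale started at $1$ ever reaches $e^x$
with probability at most $e^{-x}$. It gives the following standard form of Freedman's
inequality~\cite{freedman}.

\begin{lemma}\label{lem:freedman}
Let $X_t$ be $\cF_{t+1}$-measurable, with $\mathbb E[X_t\mid\cF_t]=0$ and $|X_t|\le c$. Let
$0<\lambda\le1/c$ and $x>0$. With probability at least $1-e^{-x}$, for all $T\ge1$,
\[
\sum_{t\le T}X_t\le\lambda\sum_{t\le T}\mathbb E[X_t^2\mid\cF_t]+\frac x\lambda .
\]
\end{lemma}

\begin{proof}
Let $v_t=\mathbb E[X_t^2\mid\cF_t]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
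$\mathbb E[e^{\lambda X_t}\mid\cF_t]\le e^{\lambda^2v_t}$. Apply Ville's inequality to the
supermartingale $\exp\big(\sum_{t\le T}(\lambda X_t-\lambda^2v_t)\big)$.
\end{proof}

The next lemma is a one-step form of the total variance bound. It is a discounted counterpart of
the argument in~\cite{leeoh}.

\begin{lemma}\label{lem:var}
For every $(s,a)$, we have
$\gamma\theta\sigma^2_{s,a}/H\le\theta+\gamma P_{s,a}\Phi-\Phi(s)$.
\end{lemma}

\begin{proof}
Let $h=H-V^*\ge0$. From $V^*(s)\ge\gamma P_{s,a}V^*$ we get
$h(s)\le(1-\gamma)H+\gamma P_{s,a}h$. By convexity of the square,
\[
h(s)^2\le(1-\gamma)H^2+\gamma(P_{s,a}h)^2=H+\gamma P_{s,a}(h^2)-\gamma\sigma^2_{s,a}.
\]
Multiply by $\theta/H$ and rearrange.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:analysis}}\label{app:missing}

\subsection{Proof of Lemma~\ref{lem:event}}

Fix $(s,a)$, an index $j\le M$ and a function $f$. Let $I_t$ indicate that step $t$ is a
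level-$\ell$ visit to $(s,a)$ in an epoch with index at least $j$. This indicator is
$\cF_t$-measurable, so Lemma~\ref{lem:freedman} applies to
$X_t=\pm I_t\,(f(s_{t+1})-P_{s,a}f)$.

For \eqref{eq:E1}, take $j=1$, $f=V^*$ and $(c,\lambda,x)=(H,\theta/H,\iota)$.

For \eqref{eq:E2}, the left side is convex in $f$. As in~\cite{weissman}, it therefore suffices
to treat the $2^S$ functions $f\in\{0,\omega\}^{\cS}$. Each has variance at most $\omega^2$, and
we take $(c,\lambda,x)=(\omega,\theta/\omega^2,S\iota)$.

For \eqref{eq:E3}, take $X_t=P_tu_t-u_t(s_{t+1})$ and $(c,\lambda,x)=(H,1/H^2,\iota)$. Here
\[
\lambda\,\mathbb E[X_t^2\mid\cF_t]\le P_t(u_t^2)/H^2\le(1-\gamma)P_tu_t ,
\]
so the conclusion of Lemma~\ref{lem:freedman} implies \eqref{eq:E3}.

We have $2^Se^{-S\iota}\le2e^{-\iota}$ and $1\le M\le20SAH^2/\epsilon$. The total failure
probability is thus at most
\[
(2SA+4SAM+1)e^{-\iota}\le140S^2A^2H^2e^{-\iota}/\epsilon=p/3 .
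\]
This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:opt}}

We prove $V_t\ge V^*+\Phi$ by induction on $t$ and obtain the other two claims along the way.
The inequality holds for $V_1\equiv H$. Assume that it holds up to time $t$. By soundness of
$V^{(\ell-1)}$ and $\Phi_{\ell-1}\ge\Phi$, at every time $i$ we have
\begin{equation}\label{eq:W}
W_i\ge V^*+\Phi,\qquad\text{and}\qquad
W_i(x)\le V^*(x)+\omega\ \text{ if $x$ is not waiting at time $i$.}
\end{equation}

\paragraph{The number of rejections.}
Let $D_t=W_t-V_t$. Then $D_t(x)$ is $\theta$ times the number of level-$\ell$ decrements made at
$x$ before step $t$. It is zero if $x$ is waiting. Otherwise it is at most $\omega$, by
\eqref{eq:W} and the induction hypothesis. So $D_t\in[0,\omega]^{\cS}$. Every $A$-th rejection at
a state causes a decrement. Hence level $\ell$ has made at most
$S(A\omega/\theta+A-1)\le M-1$ rejections before step $t$.

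\paragraph{The two averages.}
Suppose that step $t$ has level $\ell$. Its epoch has an index $j\le M$. Write
$(s,a)=(s_t,a_t)$ and $P=P_{s,a}$, and let $n,\mu,k,\nu,q,b$ be the numbers used in the test. Let
$\hat P=\hat P^{1,n}_{s,a}$ and $\check P=\hat P^{j,k}_{s,a}$. Neither $a^{(\ell)}(s)$ nor $D_t$
changes between rejections at level $\ell$. Therefore $k\le n$ and $\nu/k=\check PD_t$.

The reference may have changed since some of its samples were taken, so we compare all of them
with the single function $\tilde W=\min\{W_t,V^*+\omega\}$. Each summand of $\mu$ has the form
$W_i(x)$ with $i\le t$ and $x=s_{i+1}$, and it satisfies $0\le W_i(x)-\tilde W(x)\le H$. If $x$
was not waiting at time $i$, then its reference value has not changed since, and \eqref{eq:W}
gives $W_i(x)=W_t(x)=\tilde W(x)$. Consequently
\[
\mu/n=\hat P\tilde W+\eta,\qquad\text{where}\quad 0\le\eta\le HC_{s,a}/n .
\]
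The function $\tilde V=\tilde W-D_t$ equals $\min\{V_t,V^*+\omega\}$ at waiting states and $V_t$
at all other states. Since $\Phi\le\omega$, the induction hypothesis gives
\begin{equation}\label{eq:sandwich}
V^*+\Phi\le\tilde V\le V_t .
\end{equation}

\paragraph{The test.}
We can now write $q=r(s,a)+\gamma P\tilde V+\gamma\eta+\xi$, where
\[
\xi=\gamma(\hat P-P)V^*+\gamma(\hat P-P)(\tilde W-V^*)-\gamma(\check P-P)D_t .
\]
Both $\tilde W-V^*$ and $D_t$ lie in $[0,\omega]^{\cS}$. They depend on the data, but
\eqref{eq:E2} holds for all such functions simultaneously. Using \eqref{eq:E1}, \eqref{eq:E2} and
$k\le n$, and then Lemma~\ref{lem:var}, we get
\[
|\xi|\le\gamma\theta\sigma^2_{s,a}/H+2\theta+b\le3\theta+b+\gamma P\Phi-\Phi(s).
\]
Together with \eqref{eq:sandwich}, this yields
\begin{equation}\label{eq:q}
Q^*(s,a)+\Phi(s)-b-3\theta\ \le\ q\ \le\
r(s,a)+\gamma P(V_t+\Phi)-\Phi(s)+b+3\theta+\frac{HC_{s,a}}{n}.
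\end{equation}
If $a$ is not rejected, then $V_t(s)\le q+b+4\theta$, and the upper bound in \eqref{eq:q} gives
\eqref{eq:bellman}. If $a$ is rejected, then $V_t(s)>q+b+4\theta$, and the lower bound gives
\begin{equation}\label{eq:reject}
V_t(s)-\theta>Q^*(s,a)+\Phi(s).
\end{equation}

\paragraph{The induction step.}
Only the entry $s=s_t$ of $V_t$ can change at step $t$, and only if the step has level at most
$\ell$. If its level is below $\ell$, then $V_{t+1}(s)=W_{t+1}(s)\ge V^*(s)+\Phi(s)$ by
\eqref{eq:W}. If it makes a decrement at level $\ell$, then each of the $A$ actions has been
rejected at $s$ at level $\ell$, at some time up to $t$, while the value of $s$ was $V_t(s)$.
Applying \eqref{eq:reject} at each of these times gives
\[
V_{t+1}(s)=V_t(s)-\theta>\max_aQ^*(s,a)+\Phi(s)=V^*(s)+\Phi(s).
\]
This completes the induction. \qed

\end{document}
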